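\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Amax}{\mathcal{A}_{\max}}

\begin{document}
\title{Scheduling in Multi-hop Wireless Networks with a Limited Number of Priority Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how many priority vectors a prioritized maximal scheduler needs when the arrival rates are known and the priorities are i.i.d.\ over time. Li and Negi showed that $n+1$ vectors suffice for any rates in the optimal stability region of a network with $n$ links. We show that under primary interference, any rates in a fraction $1-\epsilon$ of this region can be stabilized with $O(\epsilon^{-32})$ vectors, regardless of the size, degrees and topology of the network. For the same rates and an arbitrary interference graph, we obtain the bound $\min\{n,O(\delta(d+1+\log n)/\epsilon^2)\}$, where $d$ and $\delta$ are the largest degree and interference degree met along a removal sequence. We next prove lower bounds, which hold even for deterministic arrivals. Close to the boundary of the region, some networks require $n-O(n^{2/3})$ vectors, and some networks with primary interference require $n/15$. For each fixed $\epsilon<1/6$, some networks of interference degree two require $\Omega(n)$ vectors.
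\end{abstract}

\section{Introduction}

A scheduler for a wireless network has to trade throughput against the work it does in each time slot. Max-weight scheduling \cite{te92} attains the optimal stability region, at the price of repeatedly solving an NP-hard problem. Maximal scheduling is far cheaper, but it guarantees only a fraction of that region, which is $1/2$ under primary interference \cite{lin05}, \cite{chap08}. One can do better by controlling the order in which links enter the schedule, for instance by sorting them by queue length \cite{dim06}, \cite{joo08}.

Li and Negi \cite{li09} showed that the order need not depend on the queues. By their Theorem 1, every rate vector in the optimal region of a network with $n$ links is stabilized by an i.i.d.\ priority process supported on at most $n+1$ priority vectors. The size of the support measures the coordination that the scheme requires, since each link stores its priority in every vector and all links must agree on one vector per slot. The same authors later gave a sufficient stability condition for several vectors, using sub-queues, and a heuristic for choosing two vectors \cite{li10}. They studied a single vector further in \cite{li11}. To our knowledge, the Carath\'eodory bound has not been substantially improved, and no lower bound growing with $n$ is known.

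A related literature decomposes the rates of an $N\times N$ switch into matchings. The Birkhoff--von Neumann method uses up to $N^2-2N+2$ of them \cite{chang00}, and fewer suffice if some capacity is given up \cite{towles03}, \cite{bojja18}. However, at least $N$ matchings are needed when all rates are positive. The argument of \cite{li09} has the same limitation, because it credits a link only with the slots in which it precedes all of its neighbors.

Our main result removes the dependence on the network altogether for primary interference. We show that $O(\epsilon^{-32})$ priority vectors stabilize any given rates in a fraction $1-\epsilon$ of the optimal region (Theorem 2). The scheduler is that of \cite{li09}, with one queue per link. The key is an ordering that lets many links at a node share one priority vector with almost no loss. We have not optimized the exponent, and the bound is below $n$ only for very large networks.

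We also consider arbitrary interference graphs. For fixed $\epsilon$ and bounded interference degree, we replace $n+1$ by $O(d+\log n)$, where $d$ is the maximum degree (Theorem 1). In geometric networks the term $\log n$ can be dropped (Corollary 1).

Finally, we prove lower bounds for all i.i.d.\ priority processes. Over all networks and all rates in the optimal region, the worst case support lies between $n-15n^{2/3}$ and $n$ (Theorem 3). Thus no bound valid in the full generality of \cite{li09} can gain a constant factor. Theorems 4 and 5 show that the main result fails if either the slack $\epsilon$ or the assumption of primary interference is removed.

Section II gives the model. Sections III and IV treat general and primary interference, respectively. Section V contains the lower bounds, and Section VI concludes.

\section{System Model}

\subsection{Network Model}

We use the model of \cite{li09}. The network is a directed graph $G=(V,E)$ with $n$ links. Conflicts are described by an interference graph $G_c$ on the set of links, and $N_i$ is the set of neighbors of link $i$. Under \emph{primary} interference, two links conflict exactly when they share a node, so the independent sets of $G_c$ are the matchings of $G$. Note that at most two links join any pair of nodes.

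The interference degree of link $i$ is the size of a largest independent subset of $\{i\}\cup N_i$. A removal sequence $\mathbf r$ is an ordering of the links. Given $\mathbf r$, let $B_i$ consist of $i$ and its neighbors that come later. We write $d^{(\mathbf r)}=\max_i|B_i|-1$, and $\delta^{(\mathbf r)}$ for the largest size of an independent subset of any $B_i$.

\subsection{Traffic Model}

Time is slotted, and packets arrive at the ends of slots. Let $A_i(t)$ count the arrivals at link $i$ in the first $t$ slots. An arrival process has rate $\mathbf a$ if its increments are bounded and $A_i(t)/t\to a_i$ for all $i$ with probability one (w.p.1). No independence is assumed.

\subsection{Scheduling Model}

A priority vector $\mathbf p$ is a total order on the links. In each slot the scheduler scans the links in this order, and takes every backlogged link that has no neighbor already taken. Each scheduled link sends one packet, so that $Q_i(t)=Q_i(0)+A_i(t)-D_i(t)$, where $Q_i$ is the queue length and $D_i$ counts departures.

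An i.i.d.\ priority process with support size $K$ uses $\mathbf p^{(k)}$ with probability $\theta_k$, $1\le k\le K$, independently in each slot. It \emph{stabilizes} $\mathbf a$ if $D_i(t)/t\to a_i$ w.p.1 for all $i$ and every arrival process of rate $\mathbf a$. We denote by $K(\mathbf a)$ the smallest support size of such a process.

Let $\cP$ be the convex hull of the indicator vectors of the independent sets. The optimal stability region is $\Amax=\bigcup_{0<\epsilon<1}(1-\epsilon)\cP$, and we call $\epsilon$ the slack. In this notation, Theorem 1 of \cite{li09} states that $K(\mathbf a)\le n+1$ on $\Amax$.

\section{Scheduling with General Interference}

We begin with a stability condition. It is a form of \cite[Lemma 1]{li09} for acyclic dependencies, with equality allowed.

\emph{Lemma 1:} For each link $i$, let $T_i\subseteq\{1,\ldots,K\}$, and let $H_i$ be the set of neighbors that precede $i$ in some $\mathbf p^{(k)}$ with $k\in T_i$. Suppose that the links can be numbered so that $j<i$ whenever $j\in H_i$, and that
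\begin{equation}\label{eq:stab}
a_i+\sum_{j\in H_i}a_j\le\sum_{k\in T_i}\theta_k\quad\text{for all }i.
\end{equation}
Then the process stabilizes $\mathbf a$.

\emph{Proof:} See the Appendix.\eop

In particular, $K(\mathbf a)\le K$ whenever $\mathbf a$ is dominated by a convex combination of $K$ independent sets. Indeed, we can put each set at the top of one priority vector and obtain $H_i=\emptyset$. The next lemma finds a short combination by random sampling, as in \cite{alt94}, followed by a greedy repair.

\emph{Lemma 2:} Let $\mathbf b\in\cP$ and $0<\epsilon<1$. For a removal sequence $\mathbf r$, put $d=d^{(\mathbf r)}$ and $\delta=\delta^{(\mathbf r)}$, and let $y\ge\delta(d+1+\ln n)/\epsilon$. There is a list of $K=\lceil4y/\epsilon\rceil+\lfloor2y\rfloor$ independent sets that covers each link $i$ at least $(1-\epsilon)Kb_i$ times.

\emph{Proof:} Take $N=\lceil4y/\epsilon\rceil$ i.i.d.\ samples of a random independent set with mean $\mathbf b$, and let $X_j$ count the samples containing $j$. For $S\subseteq B_i$, write $X(S)=\sum_{j\in S}X_j$ and $b(S)=\sum_{j\in S}b_j$. Each sample adds at most $\delta$ to $X(S)$. By convexity and $1-e^{-\epsilon}\ge\epsilon(1-\epsilon/2)$,
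\[
\mathbb E\,e^{-\epsilon X(S)/\delta}\le e^{-\epsilon(1-\epsilon/2)Nb(S)/\delta}.
\]
By Markov's inequality, the bound
\begin{equation}\label{eq:sample}
X(S)\ge(1-\epsilon/2)Nb(S)-y
\end{equation}
fails with probability at most $e^{-\epsilon y/\delta}\le e^{-d-1}/n$. There are at most $n2^{d+1}$ sets $S$, so we can fix samples for which (\ref{eq:sample}) always holds.

Let $f_j=\max\{0,\lceil(1-\epsilon/2)Nb_j\rceil-X_j\}$. Applying (\ref{eq:sample}) to $\{j\in B_i:f_j>0\}$ gives $\sum_{j\in B_i}f_j\le y+d+1\le2y$. Therefore, processing the links in the reverse of $\mathbf r$, we can give each link $i$ a set of $f_i$ colors out of $\lfloor2y\rfloor$ that no neighbor has used. Append the color classes to the samples. Link $i$ is now covered at least $(1-\epsilon/2)Nb_i$ times, and the lemma follows from $K\le(1+\epsilon/2)N$.\eop

\emph{Theorem 1:} For any network, removal sequence $\mathbf r$, $0<\epsilon<1$ and $\mathbf a\in(1-\epsilon)\cP$,
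\[
K(\mathbf a)\le\min\Big\{n,\ \frac{7\delta^{(\mathbf r)}(d^{(\mathbf r)}+1+\ln n)}{\epsilon^2}\Big\}.
\]

\emph{Proof:} The first bound is the usual refinement of Carath\'eodory's theorem. The linear program that covers $\mathbf a$ by independent sets of least total weight has $n$ constraints and value at most one. A basic optimal solution has at most $n$ positive weights, which we increase until they sum to one. For the second bound, apply Lemma 2 to $\mathbf b=\mathbf a/(1-\epsilon)$ and note that $K\le7y/\epsilon$.\eop

We next apply this to the geometric $k$-hop model. Here the nodes lie in the plane, links have length at most $\rho$, and two links conflict exactly when an end of one is at distance less than $k\rho$ from an end of the other, where $k\ge1$.

\emph{Corollary 1:} In this model, if $G_c$ has maximum degree $d$ and $\mathbf a\in(1-\epsilon)\cP$, then $K(\mathbf a)=O((d+\log(2/\epsilon))/\epsilon^3)$.

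\emph{Proof:} We use the shifting technique \cite{hm85}. Transmitters of conflicting links are less than $3k\rho$ apart, and those of other pairs are at least $k\rho$ apart. Hence interference degrees are $O(1)$, and each square of a grid with side $3k\rho$ holds the transmitters of $O(d+1)$ links.

Let $J=\lceil4/\epsilon\rceil$. For each residue $s$ modulo $J$, delete the links whose transmitter lies in a row or column congruent to $s$. The remaining components have $O(J^2(d+1))$ links. Apply Lemma 2 to each of them, with $\mathbf b=\mathbf a/(1-\epsilon)$, slack $\epsilon/2$ and a common $y=O((d+\log J)/\epsilon)$, and take unions of the lists term by term. Now concatenate the $J$ lists. A link $i$ is deleted for at most two residues, so it lies in a fraction at least $(1-2/J)(1-\epsilon/2)b_i\ge a_i$ of the sets.\eop

\section{Scheduling with Primary Interference}

In this section we obtain a bound that depends on the slack alone. To see the idea, give each node an integer \emph{phase}, admit only links whose ends differ in phase by at most $w$, and order these links by the sum of their phases. Consider a link $uv$ with phases $i$ and $j$. The earlier links at $u$ lead to phases in $[i-w,j]$, and those at $v$ lead to phases in $[j-w,i]$. The two intervals have $2w+2$ elements in total, while a single node has $2w+1$ admissible phases. If each node spreads its load evenly over the phases, a link therefore competes with the load of about one node instead of two.

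This works for links of very small rate. Most of the proof is needed to combine them with the other links and to balance every node at once.

\subsection{Preliminaries}

We use three known results.

{\bf F1} (\cite{ss08}, \cite{cyz11}): A multigraph with fractional chromatic index $z$ has a proper edge coloring with at most $z+3\sqrt z$ colors.

{\bf F2} (\cite{viz64}): A multigraph with maximum degree $D$ and multiplicities at most two has a proper edge coloring with $D+2$ colors.

{\bf F3} (\cite[Theorem 2]{harvey15}, rescaled): Let $U$ be a real matrix whose entries have absolute value at most $\beta\le1/4$, and whose rows and columns have $\ell_1$ norm at most one. Then $\|U\sigma\|_\infty=O(\sqrt{\beta\log(1/\beta)})$ for some vector $\sigma$ with entries $\pm1$.

Fix $\mathbf a\in(1-\epsilon)\cP$. Let $\eta$ be the largest power of $1/2$ not exceeding $\min\{\epsilon/24,\eta_0\}$, where $\eta_0$ is a sufficiently small absolute constant. Put $\mathbf b=(1+20\eta)\mathbf a$, so that $\mathbf b\in(1-4\eta)\cP$, and set
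\begin{gather*}
w=\eta^{-1},\quad m=\eta^{-2},\quad q=\eta^{-20},\\
F=\eta^{-9},\quad L=Fq=\eta^{-29}.
\end{gather*}
A link $e$ is \emph{heavy} if $b_e\ge\eta^{19}$, \emph{light} if $b_e<\eta^{31}$, and \emph{medium} otherwise. Let $E_0$ and $E_1$ be the sets of medium and light links, and let $\mu_u$ and $\ell_u$ be their respective total rates at node $u$ under $\mathbf b$. A sum over $e=uv$ runs over the links at a fixed node $u$, in either direction, with $v$ the other end.

Replace each heavy link $e$ by $\lceil b_eq\rceil\le(1+\eta)b_eq$ parallel copies. Give each node $q$ \emph{ports}, and attach each end of each copy to its own port. Among the other ports of $u$, give label $0$ to $\lceil(\mu_u+\eta)q\rceil$ of them, and give each of the labels $1,\ldots,m$, which are the phases, to $\lceil(\ell_u+\eta)q/m\rceil$ of them. There are enough ports, since
\[
(1+\eta)(1-4\eta)q+2\eta q+m+1\le q.
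\]
Let $\pi_u(i)$ be the fraction of the ports of $u$ with label $i$. Then $\pi_u(0)\ge\eta$, and $\pi_u(i)\ge\eta^3$ for all $i$.

A \emph{configuration} selects one port at every node, and contains both ports or neither port of each copy. Thus it specifies a matching of heavy links and labels for some unmatched nodes. A \emph{frame} is a partition of all ports into $q$ configurations. Frames exist: the copies have fractional chromatic index at most $(1-3\eta)q$, so {\bf F1} colors them with $q$ colors, and the other ports of a node take its missing colors.

In a configuration, let $\xi_u(i)=1/\pi_u(i)$ if $u$ has label $i$, and $\xi_u(i)=0$ otherwise. The average of $\xi_u(i)$ over any frame is one.

\subsection{Balancing the Load}

\emph{Lemma 3:} For every $\omega\in[-1,1]^E$ there is a frame in which each configuration satisfies
\begin{equation}\label{eq:bal}
\Big|\sum_{e=uv\in E_\tau}b_eg_e\big(\xi_v(j)-1\big)\Big|\le\eta^6
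\end{equation}
for all nodes $u$, labels $j$, $\tau\in\{0,1\}$ and $g\in\{\mathbf 1,\omega\}$.

\emph{Proof:} Call $f=(u,j,\tau,g)$ a test. For a port $o$ of node $v$ with label $j$, let $W_{fo}$ be the sum of $b_eg_e/\pi_v(j)$ over the links of $E_\tau$ joining $u$ and $v$. For other ports let $W_{fo}=0$. The value of $f$ on a configuration is the sum of $W_{fo}$ over its ports. The left side of (\ref{eq:bal}) is the distance between this value and its average over a frame.

Start with any frame, viewed as one group of configurations. We halve the groups repeatedly, as in divide and conquer edge coloring \cite{gabow76}. Given a group of size $q'$, arrange it in ordered pairs. The copies in a pair divide $V$ into paths and cycles, where an isolated node counts as a path. Each such component contains at most two labeled ports of the pair. Exchanging the two ports at every node of a component produces two configurations again.

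Let the sign $\sigma_c$ record whether component $c$ is exchanged. The average of $f$ over the first members of the pairs, minus its average over the group, equals $(U\sigma)_f$, where
\[
U_{fc}=\frac1{q'}\sum_{o\in c}\pm W_{fo}
\]
and the sign indicates which member initially contains $o$. For the second members the difference is $-(U\sigma)_f$.

An entry of $U$ involves at most two ports and two links per port, so $|U_{fc}|\le4\eta^{-3}\eta^{19}$. The group has $q'$ ports at each node and node loads are at most one, so each row has $\ell_1$ norm at most $\eta^{-3}$. Each port satisfies $\sum_f|W_{fo}|\le2\eta^{-3}$, so each column has $\ell_1$ norm at most $4\eta^{-3}$. Applying {\bf F3} to $\eta^3U/4$ gives signs with
\[
\|U\sigma\|_\infty=O\big(\eta^{13/2}\sqrt{\log(1/\eta)}\big).
\]
After $\log_2q=O(\log(1/\eta))$ rounds, every group is a single configuration. The accumulated error is at most $\eta^6$ if $\eta_0$ is small enough.\eop

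We now define the share of a link that a configuration can carry. Let $M_0(0,0)=1$, and let $M_1(i,j)=1/(m(2w+1))$ for phases $i,j$ with $|i-j|\le w$. All other entries of $M_0$ and $M_1$ are zero. The sum $|M_\tau|$ of the entries of $M_\tau$ lies in $[1-\eta,1]$. For $e=uv\in E_\tau$, put
\[
y_e=\sum_{i,j}M_\tau(i,j)\,\xi_u(i)\,\xi_v(j).
\]
At most one term is nonzero, so $0\le y_e\le\eta^{-3}$. By (\ref{eq:bal}) with $g=\mathbf 1$, and since $\pi_u(0)\ge\mu_u+\eta$ and $m\pi_u(i)\ge\ell_u+\eta$ for phases $i$, we have
\begin{align}
\sum_{e=uv\in E_0}b_ey_e&\le1,\label{eq:med}\\
\sum_{e=uv\in E_1:\ v\text{ has phase }j}b_ey_e&\le\frac1{2w+1}.\label{eq:light}
\end{align}
It remains to make the shares of a link average to nearly one. This can fail in a single frame, where the labels of its ends may be correlated. We choose each new frame to be almost orthogonal to the error so far, as in Blackwell's approachability argument \cite{black56}.

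\emph{Lemma 4:} There are $F$ frames whose $L$ configurations satisfy (\ref{eq:med}) and (\ref{eq:light}) and have the following property. Let $y_e^k$ be the share in configuration $k$, and call $e\in E_0\cup E_1$ \emph{exceptional} if $\sum_ky_e^k<(1-2\eta)L$. Then the exceptional links at any node have total rate at most $3\eta$ under $\mathbf b$.

\emph{Proof:} Write $\langle\cdot\rangle$ for the average over a frame. The error of $e=uv\in E_\tau$ in that frame is
\[
z_e=\langle y_e\rangle-|M_\tau|=\sum_{i,j}M_\tau(i,j)\big\langle\xi_u(i)(\xi_v(j)-1)\big\rangle,
\]
and $|z_e|\le\eta^{-3}$. Let $Z_e^r$ be the total error in the first $r$ frames. Obtain frame $r+1$ from Lemma 3 with $\omega_e=\eta^3Z_e^r/r$, taking $\omega_e=0$ if $r=0$ or $e$ is heavy.

Fix a node $u$. In the rest of the proof, sums over $e$ range over the medium and light links at $u$. Multiply (\ref{eq:bal}), with $g=\omega$, by $M_\tau(i,j)\xi_u(i)$, sum over $\tau,i,j$, and average over the frame. This gives $|\sum_eb_e\omega_ez_e|\le2\eta^6$. Hence $S_r=\sum_eb_e(Z_e^r)^2$ satisfies
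\[
S_{r+1}\le S_r+4r\eta^3+\eta^{-6},
\]
so that $S_F\le2\eta^3F^2+\eta^{-6}F=3\eta^3F^2$. An exceptional link has $Z_e^F<-\eta F$, and the lemma follows.\eop

\subsection{Priority Assignment}

The following is the main theorem of this paper.

\emph{Theorem 2:} There is an absolute constant $C$ such that, in every network with primary interference, $K(\mathbf a)\le C\epsilon^{-32}$ for all $0<\epsilon<1$ and $\mathbf a\in(1-\epsilon)\cP$.

\emph{Proof:} Take the configurations of Lemma 4.

\emph{1) Assigning links to configurations:} Consider the medium and light links that are not exceptional. Let $n_e=1$ for a light link and $n_e=\lceil b_e\eta^{-32}\rceil\le(1+\eta)b_e\eta^{-32}$ for a medium link. Put $t_{ek}=n_ey_e^k/\sum_ly_e^l$. For a medium link,
\begin{equation}\label{eq:t}
t_{ek}\le(1+4\eta)\eta^{-3}b_ey_e^k<1,
\end{equation}
so all these variables lie in $[0,1]$. Let \emph{bin} $(k,u,j)$ contain the positive variables $t_{ek}$ for which $e=uv$ and $v$ has label $j$ in configuration $k$. Its content is $\sum t_{ek}$ if $j=0$, and $\sum b_et_{ek}$ otherwise. Bins with $j=0$ contain only medium links, and the others contain only light links. Each positive variable is in two bins.

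We round by the method of Beck and Fiala \cite{bf81}. Suppose that $\phi>0$ variables are fractional. As $\sum_kt_{ek}=n_e$ is an integer, they belong to at most $\phi/2$ links. At most $2\phi/5$ bins contain more than four of them. We can therefore move the fractional variables, preserving the sums for these links and the contents of these bins, until one variable reaches $0$ or $1$. Repeat until none is fractional, and assign $e$ to $k$ if $t_{ek}=1$.

Each link $e$ is assigned to exactly $n_e$ configurations, all with $y_e^k>0$. The content of a bin changes only after at most four of its variables remain fractional. It thus grows by at most $4$ if $j=0$, and by at most $4\eta^{31}=4\eta^2/L$ otherwise.

\emph{2) Ordering the links:} Fix a configuration $k$. By (\ref{eq:med}) and (\ref{eq:t}), each node meets at most $(1+4\eta)\eta^{-3}+4$ medium links assigned to $k$. By {\bf F2}, these links split into $T=(1+14\eta)\eta^{-3}$ matchings, some possibly empty.

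Order the light links assigned to $k$ by increasing sum of phases, with ties broken in a fixed way. Let $e=uv$ be one of them, with phases $i$ and $j$, and let $H_e$ be the set of its earlier neighbors in this order. All links of $\{e\}\cup H_e$ are in the bins $(k,u,j')$ with $i-w\le j'\le j$, or in the bins $(k,v,i')$ with $j-w\le i'\le i$. There are at most $2w+2$ such bins. By (\ref{eq:light}),
\begin{align}
b_e+\sum_{e'\in H_e}b_{e'}&\le\frac{2w+2}{L}\Big(\frac1{(1-2\eta)(2w+1)}+4\eta^2\Big)\nonumber\\
&\le(1+14\eta)/L.\label{eq:order}
\end{align}

Form $T$ priority vectors for $k$. Each starts with the heavy links of $k$ and one of the $T$ matchings, continues with the assigned light links in the above order, and ends with all other links. Give each vector weight $\eta^{32}$, so that a configuration has weight $(1+14\eta)/L$. Add one more vector, of weight $6\eta$, that starts with the exceptional links. Altogether there are $LT+1\le2\eta^{-32}$ vectors, of total weight $1+20\eta$.

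\emph{3) Stability:} We check (\ref{eq:stab}) for $\mathbf b$ and these weights. Within a configuration, the heavy, assigned medium and assigned light links use three disjoint sets of nodes.

A heavy link $e$ precedes all its neighbors in the vectors of $F\lceil b_eq\rceil\ge Lb_e$ configurations, whose weight is at least $b_e$. A nonexceptional medium link does so in $n_e$ vectors, whose weight is also at least $b_e$. For a nonexceptional light link, we use the $T$ vectors of its one configuration, and (\ref{eq:order}) is the required inequality. For an exceptional link we use the last vector, where Lemma 4 bounds the left side of (\ref{eq:stab}) by $6\eta$.

Dependencies arise only among the light links of one configuration or among the exceptional links. In each of these disjoint groups they follow a fixed order, so they are acyclic. Dividing rates and weights by $1+20\eta$, we conclude from Lemma 1 that $\mathbf a$ is stabilized. Since $\eta=\Omega(\epsilon)$, the theorem holds.\eop

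\section{Lower Bounds on the Number of Priority Vectors}

Lower bounds for convex decompositions do not directly apply to priorities, because one priority vector produces different schedules as queues empty. We first bound the freedom that this provides.

\subsection{A Necessary Condition}

Fix a priority distribution. Let $\mathbf s(B)$ be the expected schedule when $B$ is the set of backlogged links. For $\mathbf x\in[0,1]^n$, let $\mathbf s(\mathbf x)$ be the mean of $\mathbf s(B)$ when each link $i$ belongs to $B$ independently with probability $x_i$. Write $R(\mathbf x)=\{i:x_i<1\}$.

\emph{Lemma 5:} Suppose that all $a_i>0$, and that $D_i(t)/t\to a_i$ w.p.1 for all $i$ and every deterministic arrival process of rate $\mathbf a$. Then $\mathbf a=\mathbf s(\mathbf x)$ for some $\mathbf x$.

\emph{Proof:} See the Appendix.\eop

Stability enters this section only through Lemma 5. The bounds below therefore hold even if only deterministic arrivals must be stabilized.

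\emph{Lemma 6:} Let $\Phi\subseteq\cP$ be a nonempty convex set of positive vectors. Suppose that, for every priority distribution, $\mathbf s(\mathbf x)\in\Phi$ implies $|R(\mathbf x)|\le\nu$, where $\nu$ is an integer. Then $K(\mathbf a)>\dim\Phi-\nu$ for some $\mathbf a\in\Amax$.

\emph{Proof:} We may assume that $K=\dim\Phi-\nu\ge1$. Let $\mathcal S$ be the compact set of all $\mathbf s(\mathbf x)$ arising from at most $K$ priority vectors. Once these vectors and $R(\mathbf x)$ are fixed, $\mathbf s(\mathbf x)$ is a polynomial function of $K-1+|R(\mathbf x)|$ parameters. Thus $\mathcal S\cap\Phi$ is covered by finitely many sets of Hausdorff dimension less than $\dim\Phi$, and there exists $\mathbf b\in\Phi\setminus\mathcal S$. For small $\epsilon$ we also have $(1-\epsilon)\mathbf b\notin\mathcal S$, and Lemma 5 applies.\eop

\subsection{Worst Case Networks}

\emph{Theorem 3:} For every $n$ there are an interference graph with $n$ links and $\mathbf a\in\Amax$ such that $K(\mathbf a)\ge n-15n^{2/3}$.

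\emph{Proof:} We may assume $n>15^3$. Choose a prime $q$ with $n^{2/3}<q\le2n^{2/3}$, and put $r=\lfloor n/q\rfloor$ and $m=r-2$. Then $m\ge5$ and $r^2<q$. It suffices to use $rq$ links, as isolated links can be added afterwards.

The links are the points of $\{0,\ldots,r-1\}\times\mathbb Z_q$. A \emph{line} is a set $\{(i,c+\sigma i):0\le i<r\}$ with $c\in\mathbb Z_q$ and slope $\sigma\in\{0,\ldots,m-1\}$. Two links conflict unless they lie on a common line. Independent sets have at most $r$ elements, and two lines share at most one link.

We claim that every independent set of size $r$ is a line. Let $\sigma_{ij}$ be the slope between its points with first coordinates $i<j$. For $i>0$ we have $j\sigma_{0j}\equiv i\sigma_{0i}+(j-i)\sigma_{ij}$ modulo $q$. Both sides lie in $[0,r^2)$, so they are equal. With $g(0)=0$ and $g(j)=j(\sigma_{0j}-\sigma_{01})$, we get
\[
g(j)-g(i)=(j-i)(\sigma_{ij}-\sigma_{01}).
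\]
Since $g(0)=g(1)=0$, for $j\ge2$ the integer $g(j)$ is divisible by $j(j-1)$, and $|g(j)|\le(m-1)(j-1)$. Hence $g(m)=g(m+1)=0$. For $2\le j<m$, it follows that $g(j)$ is also divisible by $(m-j)(m+1-j)$. One of these two divisors is at least $(m^2-1)/4>m-1$. If $g(j-1)=0$, then $|g(j)|\le m-1$, and so $g(j)=0$. The claim follows by induction.

Let $\Phi$ consist of the points in the convex hull of the lines whose coordinates all exceed $1/(2q)$. The centroid has coordinates $1/q$, so $\Phi$ has the same dimension as the hull. For each $q$th root of unity $\zeta$ and each slope $\sigma$, the complex span of the lines contains the function $(i,c)\mapsto\zeta^{c-\sigma i}$. For fixed $\zeta\ne1$, these $m$ functions are independent by the Vandermonde determinant. Functions with different $\zeta$ are orthogonal. The span therefore has dimension at least $m(q-1)+1$, and $\dim\Phi\ge m(q-1)$.

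Now let $\mathbf s(\mathbf x)\in\Phi$. The expected schedule size is $r$, so every schedule of positive probability is a line. In such a schedule, only the first two links taken can belong to $R(\mathbf x)$. Otherwise, emptying a later one would give, with positive probability, a different line through the same first two links. Hence $\sum_{i\in R(\mathbf x)}s_i(\mathbf x)\le2$, and $|R(\mathbf x)|\le4q$. By Lemma 6, some $\mathbf a\in\Amax$ has
\[
K(\mathbf a)>m(q-1)-4q\ge n-7q-r\ge n-15n^{2/3}.
\]
\eop

The next theorem shows that Theorem 2 needs the slack.

\emph{Theorem 4:} If $G$ consists of $n/15$ disjoint Petersen graphs with primary interference, then $K(\mathbf a)>n/15$ for some $\mathbf a\in\Amax$.

\emph{Proof:} The Petersen graph has six perfect matchings. Any two share exactly one edge, and every edge lies in two of them. Their Gram matrix has diagonal entries $5$ and other entries $1$, so they are linearly independent. Let $\Phi$ consist of the vectors that are strictly positive convex combinations of the six matchings on every component. Then $\dim\Phi=n/3$.

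Let $\mathbf s(\mathbf x)\in\Phi$, fix a component, and let $R$ be its part of $R(\mathbf x)$. The schedules of positive probability on this component are exactly the six matchings. As in Theorem 3, each contains at most two links of $R$. Emptying all of $R$ gives a matching that contains none. If $R\ne\emptyset$, take a schedule that meets $R$, and empty all of $R$ except its first scheduled link. This gives a matching that contains exactly one. Hence $2|R|\le0+1+4\cdot2$, so $|R|\le4$. Apply Lemma 6 with $\nu=4n/15$.\eop

Under primary interference, all interference degrees are at most two. We finally show that this property alone is not enough for Theorem 2. The example also shows that the linear dependence on $d^{(\mathbf r)}$ in Theorem 1 is necessary.

\emph{Theorem 5:} For each $0<\epsilon<1/6$ there is $c>0$ with the following property. For every $n$ divisible by five, some interference graph with $n$ links and interference degree two has $K(\mathbf a)\ge cn$ for some $\mathbf a\in(1-\epsilon)\cP$.

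\emph{Proof:} Let $G_c$ be the complement of $n/5$ disjoint pentagons, so that a schedule is at most a pair of consecutive links of one pentagon. Let $a_i=2(1-\epsilon)/n$. Averaging over the $n$ pairs shows that $\mathbf a\in(1-\epsilon)\cP$. Suppose that $K$ vectors stabilize $\mathbf a$, and take $\mathbf x$ from Lemma 5.

Fix $0<\tau<1$ and a positive integer $h$. Call link $i$ frequent if $x_i\ge\tau$, and rare otherwise. For each priority vector, mark the pentagons of its first $h$ frequent links, or of all of them if there are fewer. The first scheduled link is frequent and in an unmarked pentagon with probability at most $(1-\tau)^h$. Given the priority vector and the first scheduled link, later links keep their backlog probabilities, and only two links can join the schedule. So a rare link is scheduled second with probability at most $2\tau$.

From each unmarked pentagon choose three links that are all frequent or all rare. Two chosen links are scheduled together only if one of the above two events occurs. Comparing with their total rate gives
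\[
\frac65(1-\epsilon)\Big(1-\frac{5Kh}n\Big)\le1+2\tau+(1-\tau)^h.
\]
Since $\frac65(1-\epsilon)>1$, the theorem follows by taking $\tau$ small and then $h$ large, depending only on $\epsilon$.\eop

\section{Conclusion}

This paper studied the support size of stabilizing i.i.d.\ priority processes. Under primary interference, we replaced the bound $n+1$ of Li and Negi by a polynomial in the inverse slack. For general interference graphs we gave a bound in terms of the slack, the degrees and $\log n$, and showed that without a prescribed slack the worst case is $n-O(n^{2/3})$. We have not determined the correct dependence on $\epsilon$ in Theorem 2, or whether the term $\log n$ in Theorem 1 is needed for interference graphs of bounded degree.

\appendix

\emph{Proof of Lemma 1:} We use induction on $i$, assuming that $D_j(t)/t\to a_j$ w.p.1 for $j\in H_i$. Let $Y_i(t)$ count the slots up to $t$ whose priority index is in $T_i$, and put
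\[
X(t)=A_i(t)+\sum_{j\in H_i}D_j(t)-Y_i(t).
\]
By (\ref{eq:stab}), $X(t)/t$ converges w.p.1 to a nonpositive limit. Hence $\max_{u\le t}(X(t)-X(u))=o(t)$.

Let $u\le t$ be the last time with $Q_i(u)=0$, or $u=0$ if there is none. Link $i$ is backlogged in slots $u+2,\ldots,t$. In each of these slots that is counted by $Y_i$, either $i$ or a link of $H_i$ transmits. Therefore $Q_i(t)\le Q_i(0)+1+X(t)-X(u)$, which gives $Q_i(t)=o(t)$ and $D_i(t)/t\to a_i$.\eop

\medskip
\emph{Proof of Lemma 5:} We find a candidate $\mathbf x$, and then construct arrivals that reproduce its backlog distribution. Constants may depend on the network and on the priority distribution.

\emph{1) A fixed point:} Write $s_i(\mathbf x)=x_ig_i(\mathbf x)$, where the polynomial $g_i$ is the probability that $i$ is scheduled if it is backlogged. By Brouwer's theorem, there is $\mathbf x$ with $x_i=a_i/\max\{a_i,g_i(\mathbf x)\}$ for all $i$. Put $R=R(\mathbf x)$. Then $s_i(\mathbf x)=a_i$ on $R$, and $s_i(\mathbf x)\le a_i$ elsewhere. The links outside $R$ will be kept backlogged from the end of the first slot on.

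\emph{2) Emptying the queues of $R$:} Call $C\subseteq R$ \emph{clearable} if there is a constant $c$ with the following property. For every integer $h\ge1$ there is a deterministic plan of arrivals to $C$, with at most one packet per link and slot and of length at most $ch$. If each queue in $C$ starts with at most $h$ packets, the plan leaves them all empty, whatever happens at the queues in $R\setminus C$. We allow failure on a set of priority sequences of probability at most $ce^{-h/c}$.

The empty set is clearable. Let $C\ne R$ be clearable. Since $\mathbf s(\mathbf x)$ is positive on $R$, some $\mathbf p^{(k)}$ with $\theta_k>0$ schedules a link of $R\setminus C$ for some backlog set $B\supseteq E\setminus R$. Removing unscheduled links from a backlog set does not change the schedule. Hence this remains true after adding all of $R\setminus C$ to $B$. Let $i$ be the first link of $R\setminus C$ then scheduled. For the same reason, $\mathbf p^{(k)}$ schedules $i$ whenever the backlog set contains $i$ and agrees with $B$ outside $R\setminus C$.

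Send nothing to $i$. First clear $C$. Next, for $h'=\lceil2h/\theta_k\rceil+1$ slots, send one packet per slot to each link of $B\cap C$, and none to $C\setminus B$. Except with probability exponentially small in $h$, the vector $\mathbf p^{(k)}$ occurs at least $h$ times after the first of these slots, which empties $i$. Finally clear $C$ again, with parameter $h'$. Thus $C\cup\{i\}$ is clearable, and by induction so is $R$.

\emph{3) The arrival process:} Let $\lambda(B)$ be the probability of $B$ under $\mathbf x$. The process runs in stages $h=h_0,h_0+1,\ldots$, where $h_0$ is large and exceeds the initial queue lengths. Stage $h$ performs three steps for each $B\supseteq E\setminus R$ in turn.
\begin{enumerate}
\item Clear $R$ with parameter $3h$, while sending one packet per slot to each link outside $R$.
\item For $h$ slots, send two packets per slot to each link of $B$.
\item For $\lfloor\lambda(B)h^{3/2}\rfloor$ slots, send packets to each link $i$ at rate $s_i(B)+a_i-s_i(\mathbf x)$, rounding the cumulative count down.
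\end{enumerate}
If the first step succeeds, the links of $R\setminus B$ stay empty in the other two. After the second step, the queues of $B$ hold at least $h$ packets, and those of $B\cap R$ hold at most $2h$.

As long as the backlog set is $B$, the schedules in the third step are i.i.d.\ with mean $\mathbf s(B)$. By Hoeffding's inequality, all their partial sums stay within $h/2$ of their means, except with probability $O(h^{3/2}e^{-\sqrt h/2})$. In that case the backlog set remains $B$ throughout the step, and the queues of $R$ end with at most $3h$ packets, as the next clearing requires.

The failure probabilities are summable in $h$. For large $h_0$, no step ever fails with probability at least $1/2$. Stage $h$ lasts $h^{3/2}+O(h)$ slots, a vanishing fraction of the elapsed time, and brings $h^{3/2}\mathbf a+O(h)$ arrivals. So this deterministic process has rate $\mathbf a$. If no step fails, the stage has $h^{3/2}\mathbf s(\mathbf x)+O(h)$ departures, and the departure rate is $\mathbf s(\mathbf x)$. The hypothesis now gives $\mathbf s(\mathbf x)=\mathbf a$.\eop

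\end{document}
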